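# Exact penalization of semidefinite-box constrained low-rank problems by deleting one eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Lu, Chen and Dai showed that, for a Lipschitz objective on the set $0\preceq X\preceq I$, the constraint $\operatorname{rank}(X)\le r$ is exactly penalized by the sum of the $p$th powers of all but the $r$ largest eigenvalues. Here $0<p\le 1$, and the penalty parameter must exceed the Lipschitz constant. We give a simpler proof of their theorem, with the same threshold. It rests on one observation: if the rank is larger than $r$, then deleting the smallest positive eigenvalue lowers the penalized objective. No projection onto the feasible set and no error bound is needed. The same observation gives their theorem on local minimizers.

**Keywords:** rank constraint, exact penalty, non-Lipschitz penalty, semidefinite box.

## 1 Introduction

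This note concerns the problem

$$\begin{array}{ll}\min & f(X)\\ \text{s.t.} & 0\preceq X\preceq I,\ \ \operatorname{rank}(X)\le r,\end{array}\tag{1.1}$$

where $X$ is a real symmetric $n\times n$ matrix, $r<n$ is a positive integer, and $f$ is Lipschitz continuous on the box $0\preceq X\preceq I$ with constant $L_f>0$ in the Frobenius norm. Motivated by sensor localization and low-rank correlation matrices, Liu, Lu, Chen and Dai [8] replaced (1.1) by

$$\min_{0\preceq X\preceq I}\ F_\mu(X):=f(X)+\mu\sum_{i=r+1}^n\lambda_i^p(X),\tag{1.2}$$

with $\mu>0$, $p\in(0,1]$ and eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_n(X)$. The penalty with $p=1$ goes back to Gao and Sun [6]. The main theorem of [8], Theorem 3.1 there, states that global minimizers of (1.1) solve (1.2) when $\mu\ge L_f$, and that the converse holds when $\mu>L_f$.

The proofs of this equivalence that we know have two stages. The first is an error bound: the distance to the feasible set is controlled by the penalty term. The second is the argument of Clarke's exact penalty principle [5, Proposition 2.4.3] (see also [12]). In [8] the error bound comes from a formula for the distance, obtained from a result on unitarily invariant matrix problems [9, Proposition 2.6].

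The shortest route we know is that of Bi and Pan [3, Proposition 2.1 and Theorem 3.1], who treat $p=1$ and bound the distance by truncating the spectrum. Their estimate for norm balls carries over to the semidefinite box. Qian, Pan and Liu [10] extend the two-stage method to many other constraint sets. In another direction, Yagishita and Gotoh [11] use directional derivatives to prove that d-stationary points are feasible when $p=1$ and the penalty parameter is large enough.

We show that both stages can be replaced by a comparison of two matrices that differ in a single eigenvalue. Arguing one entry at a time is an established device in sparse vector optimization, and we borrow it from there. See the lower bound theory of Chen, Xu and Ye [4] and the exactness results for the trimmed lasso [1, 2]. Theorems 3.1 and 3.2 below are due to [8]. Our contribution is to their proofs.

- We derive both directions of the global theorem from one inequality, for every $p\in(0,1]$ and with the thresholds of [8]. The only result used is the spectral theorem for symmetric matrices.
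- We derive the local theorem [8, Theorem 3.2] from the same inequality and the continuity of eigenvalues.

Section 2 fixes notation and proves the inequality. Section 3 proves the two theorems and compares the argument with the earlier ones.

## 2 Notation and preliminaries

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with Frobenius norm $\|\cdot\|_F$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. As in [8], the feasible sets of (1.2) and (1.1) are

$$\mathcal C:=\{X\in\mathcal S^n:0\preceq X\preceq I\},\qquad \Omega:=\{X\in\mathcal C:\operatorname{rank}(X)\le r\}.$$

Thus $\mathcal C$ consists of the matrices with all eigenvalues in $[0,1]$, and $F_\mu=f$ on $\Omega$. Our only assumption on $f$ is

$$|f(X)-f(Y)|\le L_f\|X-Y\|_F,\qquad\forall X,Y\in\mathcal C.\tag{2.1}$$

This is the inequality that defines $L_f$ in [8], where $f$ is also assumed smooth.

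We use two textbook facts [7]. Any unit eigenvector of $X\in\mathcal S^n$ extends to an orthonormal basis of eigenvectors, and each $\lambda_i$ is continuous on $\mathcal S^n$. The second fact is needed only for local minimizers.

**Lemma 2.1.** *Let $p\in(0,1]$ and $\mu>0$, and let $X\in\mathcal C$ have rank $k>r$. Let $u$ be a unit eigenvector for its smallest positive eigenvalue $\lambda:=\lambda_k(X)$. Then $X^-:=X-\lambda uu^T$ belongs to $\mathcal C$, has rank $k-1$, and satisfies*

$$F_\mu(X^-)-F_\mu(X)\le (L_f-\mu)\lambda.\tag{2.2}$$

*Proof.* In an orthonormal eigenbasis of $X$ containing $u$, we see that the ordered eigenvalues of $X^-$ are

$$\lambda_1(X),\ \dots,\ \lambda_{k-1}(X),\ 0,\ \dots,\ 0.\tag{2.3}$$

Hence $X^-$ lies in $\mathcal C$ and has rank $k-1$. Since $k>r$, the sum in (1.2) loses exactly the term $\lambda^p$. Also $\|X^--X\|_F=\lambda$, and $\lambda^p\ge\lambda$ because $0<\lambda\le1$. So (2.1) gives

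$$F_\mu(X^-)-F_\mu(X)=f(X^-)-f(X)-\mu\lambda^p\le L_f\lambda-\mu\lambda.\qquad\square$$

## 3 Exact penalty reformulation

We begin with the main theorem, which concerns global minimizers.

**Theorem 3.1** ([8, Theorem 3.1])**.** *Assume (2.1) and $p\in(0,1]$.*

*(i) If $\mu\ge L_f$, then each global minimizer of (1.1) solves (1.2) globally.*

*(ii) If $\mu>L_f$, then each global minimizer of (1.2) solves (1.1) globally.*

*Proof.* (i) Let $X^*$ solve (1.1), and let $X\in\mathcal C$. Starting from $X$, apply Lemma 2.1 for as long as the rank exceeds $r$. Each step lowers the rank and does not increase $F_\mu$. We therefore reach some $Z\in\Omega$, and

$$F_\mu(X)\ge F_\mu(Z)=f(Z)\ge f(X^*)=F_\mu(X^*).\tag{3.1}$$

(ii) Now the right side of (2.2) is negative, so no matrix of rank larger than $r$ solves (1.2). A solution of (1.2) thus lies in $\Omega$, and it minimizes $f$ there because $F_\mu=f$ on $\Omega$. $\square$

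For local minimizers, it remains only to check that $Z$ is near $X^*$ whenever $X$ is.

**Theorem 3.2** ([8, Theorem 3.2])**.** *Assume (2.1), $p\in(0,1]$ and $\mu\ge L_f$. Then each local minimizer of (1.1) also minimizes (1.2) locally.*

*Proof.* Let $X^*\in\Omega$ minimize $f$ over the points of $\Omega$ within distance $\varepsilon>0$ of $X^*$. Given $X\in\mathcal C$, construct $Z\in\Omega$ as above. There are at most $n-r$ steps, and by (2.3) each has length at most $\lambda_{r+1}(X)$. Hence

$$\|Z-X^*\|_F\le\|X-X^*\|_F+(n-r)\lambda_{r+1}(X).$$

The right side is continuous in $X$ and vanishes at $X^*$, so it is at most $\varepsilon$ for all $X\in\mathcal C$ close enough to $X^*$. For these $X$ we have $f(Z)\ge f(X^*)$, and (3.1) holds. $\square$

The remarks below are not used in the proofs.

**Remark 3.1** (comparison with earlier proofs)**.** The proof of Theorem 3.1 in [8] takes a nearest point $X_\Omega\in\Omega$ to $X$ and establishes

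$$\|X-X_\Omega\|_F=\Big(\sum_{i>r}\lambda_i^2(X)\Big)^{1/2}\le\sum_{i>r}\lambda_i(X)\le\sum_{i>r}\lambda_i^p(X).$$

It then runs a separate chain of estimates for each direction. The method of [3] replaces the equality by an elementary upper bound. It still uses the nearest point, the comparison of two norms of the spectral tail, and the two chains.

Our matrix $Z$ is the same spectral truncation as in [3], but the proof of Theorem 3.1 never estimates $\|X-Z\|_F$ or the distance from $X$ to $\Omega$. A rank-one step has length $\lambda$ and removes the single term $\lambda^p$, so the scalar inequality $\lambda\le\lambda^p$ is enough. The two directions are then the weak and strict cases of (2.2). The earlier proofs are already short, and the gain lies in removing these ingredients. Error bounds remain useful for other constraint sets, such as the correlation matrices, which deleting an eigenvalue does not preserve.

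**Remark 3.2** (a one-sided condition suffices)**.** Assumption (2.1) was used only to bound $f(X^-)-f(X)$ from above. Suppose instead that $f$ is continuously differentiable and $\nabla f\succeq-LI$ on $\mathcal C$ for some $L\ge0$. The segment from $X$ to $X^-$ lies in $\mathcal C$, so

$$f(X^-)-f(X)=-\int_0^\lambda u^T\nabla f(X-tuu^T)\,u\,dt\le L\lambda.$$

Both theorems therefore hold with $L$ in place of $L_f$. Thresholds based on one-sided derivative bounds also appear in [11].

For example, let $f(X)=\frac12\|X-A\|_F^2$ with $A\in\mathcal C$. Then $\nabla f(X)=X-A\succeq-\lambda_1(A)I$ on $\mathcal C$, so we may take $L=\lambda_1(A)\le1$. By contrast, the gradients at $0$ and $I$ show that any constant in (2.1) satisfies

$$L_f\ge\max\{\|A\|_F,\|I-A\|_F\}\ge\sqrt n/2.$$
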